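# The worst-case complexity of a line search trust-region algorithm with nonmonotone adaptive radius for nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Amini, Shiker and Kimiaei proposed a trust-region algorithm for nonlinear equations that is designed to save subproblems. It backtracks along a rejected step, scales the radius by the resulting steplength, and after a success resets the radius from the largest of the last $N+1$ residual norms. We determine how many subproblems it needs to bring the gradient of the merit function below $\epsilon$. For bounded Lipschitz Jacobians and steps with Cauchy decrease, the number is $O(\epsilon^{-3})$ if $N\le 3$ and $O(\epsilon^{-19/6})$ if $N\ge 4$. Both orders are attained by $\epsilon$-dependent systems in two unknowns, with a constant backtracking factor and with exact or Steihaug–Toint steps. The classical trust-region method needs only $O(\epsilon^{-2})$ subproblems. For the radius update used in the original implementation, a quadratic term in the Armijo test restores the order $\epsilon^{-2}$ for every $N\ge1$, while the monotone version stays at $\epsilon^{-3}$.

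**Keywords** Nonlinear equations · Trust-region · Adaptive radius · Nonmonotone line search · Worst-case complexity

**Mathematics Subject Classification** 90C30 · 65H10 · 90C60

## 1 Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J$. The system
$$F(x)=0 \tag{1}$$
is commonly solved by decreasing $f(x):=\frac12\|F(x)\|^2$, whose gradient is $g(x)=J(x)^TF(x)$. Norms are Euclidean, and a subscript $k$ denotes evaluation at the iterate $x_k$. A trust-region method takes its trial step $d_k$ from the subproblem
$$\min\ m_k(d):=\tfrac12\|F_k+J_kd\|^2\quad\text{s.t.}\quad \|d\|\le\Delta_k, \tag{2}$$
and judges it by the ratio
$$r_k:=\frac{f_k-f(x_k+d_k)}{m_k(0)-m_k(d_k)}. \tag{3}$$

When $r_k$ is small, the classical method discards $d_k$ and solves (2) again with a smaller radius. Nocedal and Yuan (1998) and Gertz (1999) search along $d_k$ instead, and Ahookhosh et al. (2012) do so with a nonmonotone rule derived from that of Grippo et al. (1986). A second line of work ties the radius to the residual (Zhang and Wang 2003; Fan and Pan 2010). The algorithm LSTR of Amini et al. (2016) couples the two ideas through the quantities
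$$NF_k:=\max_{0\le j\le\min\{k,N\}}\|F_{k-j}\|,\qquad R_k:=\tfrac12NF_k^2, \tag{4}$$
where $N$ is the memory. After a failure, it runs an Armijo search against $R_k$ and scales the radius by the steplength found. After a success, it resets the radius to a multiple of $NF_{k+1}$. The stated purpose is to solve fewer subproblems, and the reported experiments support this. It is therefore natural to ask how many subproblems LSTR can need, and how the answer depends on $N$.

The known complexity results do not settle this question. The classical method reaches $\|g_k\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations (Gratton et al. 2008). Rieussec and Bastin (2026) prove this bound for a wide class of radius rules. They require the radius to expand by bounded factors and to stay above a multiple of the smallest gradient norm seen so far. LSTR satisfies neither condition. For nonmonotone line searches, Cartis et al. (2015) and Grapiglia and Sachs (2017) obtain $O(\epsilon^{-2})$ when the directions are gradient-related. The directions of LSTR need not be.

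We show that the exact worst-case order for LSTR is $\epsilon^{-p_N}$, where
$$p_N:=\begin{cases}3&\text{if }0\le N\le3,\\ 19/6&\text{if }N\ge4.\end{cases} \tag{5}$$
The upper bound holds in every dimension for bounded Lipschitz Jacobians and steps with Cauchy decrease. The lower bound holds for $n=2$, with a constant backtracking factor and with exact or Steihaug–Toint steps. We also give a remedy. With a quadratic term in the Armijo test, and the radius update that Amini et al. implemented, the exact order is $\epsilon^{-2}$ for $N\ge1$ and $\epsilon^{-3}$ for $N=0$. Thus a long memory worsens the exponent of the original method, while any memory improves the exponent of the modified one.

Section 2 states the algorithm. Section 3 proves the upper bounds, and Sect. 4 constructs systems that attain them. Section 5 contains concluding remarks.

## 2 Motivation and algorithmic structure

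The parameters are $0<\mu_1<\mu_2<1$, $0<\eta_1<1\le\eta_2$, $0<\sigma_1\le\sigma_2<1$, $0<\gamma<\frac12$, $\nu\ge0$ and an integer $N\ge0$. A steplength $\alpha$ is acceptable if
$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k-\nu\alpha^2\|d_k\|^2. \tag{6}$$
LSTR is the case $\nu=0$, and $N=0$ gives its monotone version. The last term of (6) is a standard device in derivative-free line searches (De Leone et al. 1984; Li and Fukushima 2000). The radius is updated by
$$\Delta_{k+1}:=\begin{cases}\eta_1\alpha_k\Delta_k&\text{if }r_k<\mu_1,\\ NF_{k+1}&\text{if }\mu_1\le r_k<\mu_2,\\ \eta_2NF_{k+1}&\text{if }r_k\ge\mu_2.\end{cases} \tag{7}$$
In their experiments, Amini et al. (2016) replace the first line by
$$\Delta_{k+1}:=\eta_1\alpha_k\|d_k\|\quad\text{if }r_k<\mu_1. \tag{8}$$
Both versions are allowed below, except in Theorem 2.

> **Algorithm 1** (LSTR when $\nu=0$)
>
> Choose $x_0$ and set $\Delta_0:=\|F_0\|$. For $k=0,1,\dots$, while $g_k\neq0$:
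>
> 1. Compute an exact or approximate solution $d_k$ of (2), and the ratio (3).
> 2. Set $\alpha_k:=1$. If $r_k<\mu_1$, multiply $\alpha_k$ by factors $\sigma\in[\sigma_1,\sigma_2]$ for as long as $\alpha=\alpha_k$ violates (6).
> 3. Set $x_{k+1}:=x_k+\alpha_kd_k$ and update the radius.

Each iteration solves one subproblem, so the quantity of interest is
$$K(\epsilon):=\min\{k:\|g_k\|\le\epsilon\}.$$

The following informal picture guides the proofs. Suppose that $\|F_k\|\approx1$ and $\|g_k\|\approx\epsilon$. Then $J_k$ is nearly singular, and a long step can be nearly orthogonal to $g_k$, as in Powell's (1970) example for Newton's method. A monotone search along that step may move only a distance $\epsilon^2$. This becomes the next radius, although a radius of order $\epsilon$ would have succeeded. The next iteration gains $\epsilon^3$, the radius is reset, and the pattern repeats.

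Memory has two opposite effects on this pattern. The gap $R_k-f_k$ lengthens the accepted step, and so protects the radius. But the search may also climb back almost to $R_k$ and undo the preceding gain. A positive $\nu$ limits the second effect and keeps the first.

## 3 Convergence theory

Let $L(x_0):=\{x:f(x)\le f_0\}$ and $\bar\Delta:=\eta_2\|F_0\|$. We use two assumptions.

**(H1)** On every closed ball of radius $\bar\Delta$ centered in $L(x_0)$, we have $\|J\|\le M_1$, and $J$ is Lipschitz with constant $M_2$.

**(H2)** The steps satisfy $\|d_k\|\le\Delta_k$ and, for some $\beta\in(0,1)$,
$$m_k(0)-m_k(d_k)\ge\beta\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|J_k^TJ_k\|}\Big\}. \tag{9}$$

We write $a\lesssim b$ or $b\gtrsim a$ if $a\le Cb$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. In this section $C$ depends only on the parameters, $\beta$, $M_1$, $M_2$ and $\|F_0\|$. Let
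$$\mathcal I_1:=\{k:r_k\ge\mu_1\},\qquad \mathcal I_2:=\{k:r_k<\mu_1\}.$$

**Lemma 1** *Suppose that (H2) holds. Then the backtracking loop is finite, $\{R_k\}$ is nonincreasing, $x_k\in L(x_0)$ and $\Delta_k\le\bar\Delta$.*

*Proof* Convexity of $m_k$ gives $-g_k^Td_k\ge m_k(0)-m_k(d_k)>0$. Since $R_k\ge f_k$, every small $\alpha>0$ satisfies (6). Both kinds of iteration give $f_{k+1}\le R_k$, and hence $R_{k+1}\le R_k\le f_0$. The bound on the radius follows from (7) and (8) by induction. □

Under (H1), $g$ is Lipschitz on each of the balls, with constant $L:=M_1^2+M_2(\|F_0\|+M_1\bar\Delta)$. Therefore
$$f(x_k+d)\le f_k+g_k^Td+\tfrac L2\|d\|^2\le m_k(d)+\tfrac L2\|d\|^2\qquad(\|d\|\le\bar\Delta). \tag{10}$$
Define the nonnegative numbers
$$s_k:=\alpha_k\|d_k\|,\qquad \omega_k:=R_k-f_k,\qquad D_k:=R_k-f_{k+1},\qquad q_k:=R_k-R_{k+1}.$$
They satisfy
$$D_k=q_k+\omega_{k+1},\qquad \sum_kq_k\le f_0. \tag{11}$$
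For $k\in\mathcal I_2$, both radius updates give $\eta_1s_k\le\Delta_{k+1}\le\alpha_k\Delta_k$.

For the rest of this section, fix $\epsilon\in(0,1]$ and an integer $K$ such that $\|g_k\|>\epsilon$ for all $k<K$. It suffices to bound $K$. Put
$$\tau_k:=\min\{1,\Delta_k/\epsilon\}.$$

**Lemma 2** *Suppose that (H1) and (H2) hold, and let $k<K$.*

(i) *If $k\in\mathcal I_1$, then $D_k\ge f_k-f_{k+1}\gtrsim\epsilon^2\tau_k$.*

(ii) *If $k\in\mathcal I_2$, then $\|d_k\|\gtrsim\epsilon$ and, with a constant $c_1>0$,*
$$D_k\gtrsim\epsilon^2\alpha_k,\qquad D_k\ge c_1\epsilon^2\Delta_{k+1}, \tag{12}$$
$$s_k\|d_k\|\gtrsim\epsilon^2, \tag{13}$$
$$s_k\gtrsim\min\{\epsilon,\sqrt{\omega_k}\}. \tag{14}$$

(iii) *Always $\tau_k\gtrsim\epsilon$. If $k=0$, or $k-1\in\mathcal I_1$, or $k\in\mathcal I_2$, then $\tau_k\gtrsim1$. If $N\ge1$ and $k-2\in\mathcal I_1$, then $\tau_k\gtrsim\sqrt{\tau_{k-2}}$.*

*Proof* Part (i) follows from (9).

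(ii) By (10) and $r_k<\mu_1$,
$$\tfrac L2\|d_k\|^2\ge(1-\mu_1)\big(m_k(0)-m_k(d_k)\big)\gtrsim\epsilon\min\{\|d_k\|,\epsilon\}.$$
Hence $\Delta_k\ge\|d_k\|\gtrsim\epsilon$, and (9) gives $-g_k^Td_k\gtrsim\epsilon^2$. Now (12) follows from (6) and $\Delta_{k+1}\le\alpha_k\bar\Delta$.

If $\alpha_k=1$, then (13) and (14) hold because $s_k=\|d_k\|\gtrsim\epsilon$. Otherwise some $\alpha\le\alpha_k/\sigma_1$ was rejected, and (10) gives
$$\omega_k+(1-\gamma)\alpha|g_k^Td_k|<(\tfrac L2+\nu)\alpha^2\|d_k\|^2.$$
The first term on the left yields (14), and the second yields (13).

(iii) If $k=0$ or $k-1\in\mathcal I_1$, then $\Delta_k\ge\|F_k\|\ge\epsilon/M_1$. If $k\in\mathcal I_2$, then $\Delta_k\gtrsim\epsilon$ by (ii). It remains to consider $k-1\in\mathcal I_2$. Then $\Delta_k\ge\eta_1s_{k-1}\gtrsim\epsilon^2$ by (13). If also $N\ge1$ and $k-2\in\mathcal I_1$, then $\omega_{k-1}\ge f_{k-2}-f_{k-1}\gtrsim\epsilon^2\tau_{k-2}$, and (14) gives the last claim. □

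The next lemma is the usual block argument for max-type rules (Grippo et al. 1986; Cartis et al. 2015), with some exceptional indices allowed.

**Lemma 3** *Suppose that (H2) holds, $\theta>0$, and $D_k\ge\theta$ for all but $b$ indices $k<K$. Then $K\le(N+1)(f_0/\theta+b+1)$.*

*Proof* Divide $\{0,\dots,K-1\}$ into consecutive blocks of length $N+1$ and a remainder. If the block $\{k,\dots,k+N\}$ has no exceptional index, then $f_{i+1}\le R_k-\theta$ for every $i$ in it. Thus $R_{k+N+1}\le R_k-\theta$, so there are at most $f_0/\theta$ such blocks. □

Fix a small constant $\bar\tau\le\frac12$. Call $k<K$ *thin* if $\tau_k<\bar\tau$, and let $T$ be the number of thin indices. A *chain* is a maximal set of thin indices of the form $\{j,j+2,\dots,j+2(m-1)\}$. Its *head* is $j$ and its *length* is $m$.

**Lemma 4** *Suppose that (H1) and (H2) hold and $\bar\tau$ is small enough. Every thin index $k$ satisfies $k\ge1$, $k\in\mathcal I_1$ and $k-1\in\mathcal I_2$. If $N\ge1$, a chain with head $j$ and length $m$ has $j=1$ or $j-2\in\mathcal I_2$, and*
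$$m\le1/\tau_j,\qquad m\lesssim\epsilon^{-1/3}. \tag{15}$$

*Proof* The first statement follows from Lemma 2(iii). If $N\ge1$, $k$ is thin and $k-2\in\mathcal I_1$, the same lemma gives $\tau_{k-2}\le C\tau_k^2\le\tau_k/2$, so $k-2$ is thin. This proves the statement about the head, and also gives $\tau_j\le2^{-m}$. Finally, $m\le\log_2(1/\tau_j)$ and $\tau_j\gtrsim\epsilon$ imply (15). □

With memory, the radius is seldom much smaller than $\epsilon^{4/3}$.

**Lemma 5** *Suppose that (H1) and (H2) hold and $N\ge1$. There is a set $\mathcal E$ with $|\mathcal E|\lesssim\epsilon^{-8/3}$ such that $\tau_k\gtrsim\epsilon^{1/3}$ for every $k<K$ outside $\mathcal E$.*

*Proof* Let $\mathcal E$ consist of the indices $k<4$ and those $k<K$ for which $\max\{q_{k-2},q_{k-4}\}\ge\frac12c_1\epsilon^{8/3}$. The bound on its size follows from (11). For $k\notin\mathcal E$ and $i\in\{k-2,k\}$, we claim that
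$$\tau_i\gtrsim\min\{\epsilon^{1/3},\sqrt{\tau_{i-2}}\}.$$
By Lemma 2(iii), we may assume that $i-2,i-1\in\mathcal I_2$. If $\|d_{i-1}\|\le\epsilon^{2/3}$, then (13) gives $s_{i-1}\gtrsim\epsilon^{4/3}$. Otherwise (11) and (12) give
$$\omega_{i-1}=D_{i-2}-q_{i-2}\ge\tfrac12c_1\epsilon^{8/3},$$
and (14) gives the same bound on $s_{i-1}$. Since $\Delta_i\ge\eta_1s_{i-1}$, the claim follows. Starting from $\tau_{k-4}\gtrsim\epsilon$, we obtain $\tau_{k-2}\gtrsim\epsilon^{1/2}$ and then $\tau_k\gtrsim\epsilon^{1/3}$. □

**Theorem 1** *Suppose that (H1) and (H2) hold. For every $\nu\ge0$ and either radius update, Algorithm 1 satisfies $K(\epsilon)\lesssim\epsilon^{-p_N}$ for $0<\epsilon\le1$.*

*Proof* We distinguish three cases.

*Case 1: $N\ge4$.* If $k\in\mathcal I_1$, then $D_k\gtrsim\epsilon^3$ by Lemma 2. So let $k\in\mathcal I_2$ with $1\le k<K$.

Suppose that $k-1\in\mathcal I_1\setminus\mathcal E$. Then $\omega_k\ge f_{k-1}-f_k\gtrsim\epsilon^{7/3}$. By (14), $\alpha_k\ge s_k/\bar\Delta\gtrsim\epsilon^{7/6}$, and (12) gives $D_k\gtrsim\epsilon^{19/6}$.

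Suppose that $k-1\in\mathcal I_2$. Then
$$q_{k-1}+\omega_k=D_{k-1}\ge c_1\epsilon^2\|d_k\|\gtrsim\epsilon^3.$$
By (11), only $O(\epsilon^{-3})$ such indices have $q_{k-1}\ge\omega_k$. For the others, $\omega_k\gtrsim\epsilon^2\|d_k\|$. Then (14) and $\|d_k\|\le\bar\Delta$ give $s_k\gtrsim\epsilon\|d_k\|$, so $\alpha_k\gtrsim\epsilon$ and $D_k\gtrsim\epsilon^3$.

Hence $D_k\gtrsim\epsilon^{19/6}$ for all but $O(\epsilon^{-3})$ indices, and Lemma 3 applies.

For the other two cases, note that Lemma 2 gives $D_k\gtrsim\epsilon^3$ whenever $k+1<K$ and $k+1$ is not thin. By Lemma 3, it suffices to prove $T\lesssim\epsilon^{-3}$.

*Case 2: $N=0$.* The sequence $\{f_k\}$ is nonincreasing. Each thin index lies in $\mathcal I_1$ and so has $f_k-f_{k+1}\gtrsim\epsilon^3$. Thus $T\lesssim\epsilon^{-3}$.

*Case 3: $1\le N\le3$.* By (15) and Lemma 5, the chains whose head satisfies $j<3$ or $j-3\in\mathcal E$ have total length $O(\epsilon^{-3})$. Take any other chain. We show that
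$$R_{j-3}-f_i\gtrsim m\epsilon^3\qquad(i=j-2,\ j-1,\ j,\ j+1). \tag{16}$$
Recall that $j-2,j-1\in\mathcal I_2$ and $j\in\mathcal I_1$. Put $s:=s_{j-1}$ and $\rho:=\|d_{j-1}\|$. From (13), $s\le\epsilon\tau_j/\eta_1$ and (15), we get
$$\epsilon^2\rho\gtrsim\epsilon^4/s\gtrsim\epsilon^3/\tau_j\ge m\epsilon^3.$$
Also $R_{j-3}-f_i\ge D_{i-1}$ for each of the four indices.

- Let $i=j-2$. If $j-3\in\mathcal I_1$, then $D_{j-3}\gtrsim\epsilon^{7/3}\gtrsim m\epsilon^3$ by Lemma 5 and (15). Otherwise $D_{j-3}\ge c_1\epsilon^2\Delta_{j-2}\ge c_1\epsilon^2\rho$, because $\Delta_{j-2}\ge\Delta_{j-1}\ge\rho$.
- Let $i=j-1$. Then $D_{j-2}\ge c_1\epsilon^2\rho$ by (12).
- Let $i=j$. By (10), $f_j\le f_{j-1}+\frac L2s^2$. If $Ls^2\le c_1\epsilon^2\rho$, the preceding item gives $R_{j-3}-f_j\ge\frac12c_1\epsilon^2\rho$. Otherwise $\rho\lesssim s^2/\epsilon^2$, and (12) gives $D_{j-1}\gtrsim\epsilon^2s/\rho\gtrsim\epsilon^4/s$.
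- Let $i=j+1$. Then $f_{j+1}\le f_j$, and the preceding item applies.

This proves (16). Since $N\le3$, we have $R_{j+1}\le\max\{f_{j-2},\dots,f_{j+1}\}$. Therefore
$$q_{j-3}+q_{j-2}+q_{j-1}+q_j\gtrsim m\epsilon^3.$$
Summing over the chains and using (11) gives $T\lesssim\epsilon^{-3}$. □

**Theorem 2** *Suppose that (H1) and (H2) hold, $N\ge1$, $\nu>0$, and the update (8) is used. Then $K(\epsilon)\lesssim\epsilon^{-2}$ for $0<\epsilon\le1$.*

*Proof* For $k\in\mathcal I_2$, (6) and (8) give
$$D_k\ge\nu s_k^2\ge\nu\Delta_{k+1}^2. \tag{17}$$
Together with Lemma 2(i), this shows that $D_k\gtrsim\epsilon^2$ whenever $k+1<K$ and neither $k$ nor $k+1$ is thin. By Lemma 3, $K\lesssim\epsilon^{-2}+T$.

Take a chain with head $j\ge2$ and length $m$. Then $j-2,j-1\in\mathcal I_2$ and $s_{j-1}=\epsilon\tau_j/\eta_1$. By (13), $\Delta_{j-1}\ge\|d_{j-1}\|\gtrsim\epsilon/\tau_j$. Hence (17) and (14) give
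$$D_{j-2}\ge c\,\epsilon^2/\tau_j^2,\qquad \min\{\epsilon,\sqrt{\omega_{j-1}}\}\le C\epsilon\tau_j,$$
where $c$ and $C$ do not depend on $\bar\tau$. Choose $\bar\tau$ so small that also $\bar\tau\le c/2$ and $C\bar\tau<1$. Then $D_{j-2}\ge2\epsilon^2/\tau_j$ and $\omega_{j-1}\le\epsilon^2$, so
$$q_{j-2}=D_{j-2}-\omega_{j-1}\ge\epsilon^2/\tau_j\ge m\epsilon^2.$$
By (11), these chains have total length at most $f_0\epsilon^{-2}$. A chain with head $1$ has length $O(\epsilon^{-1/3})$. Thus $T\lesssim\epsilon^{-2}$. □

## 4 Worst-case examples

We now show that Theorem 1 with $\nu=0$ or $N=0$, and Theorem 2, cannot be improved. In this section the backtracking factor is a constant $\sigma$. The step is computed in one of two ways:

- as the exact solution of (2);
- by the unpreconditioned Steihaug–Toint method (see Conn et al. 2000), with a tolerance on $\|\nabla m_k\|$ of at most $0.1\|g_k\|^2$.

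The second option includes the solver used by Amini et al. (2016). Both satisfy (H2) with $\beta=\frac12$.

**Theorem 3** *Fix the parameters, a constant factor $\sigma$ and one of these solvers. Let $p:=p_N$ if $\nu=0$ or $N=0$, and let $p:=2$ otherwise. There are positive constants $M_1,M_2,c,\epsilon_0$ such that, for each $\epsilon\in(0,\epsilon_0]$, some $F:\mathbf R^2\to\mathbf R^2$ has the following properties with $x_0=0$.*

(i) *$F$ has a zero, $\|F_0\|=2$, (H1) holds, and $\|g(x)\|\ge\frac\epsilon2\|F(x)\|$ for all $x$.*

(ii) *With either radius update, Algorithm 1 has $\|F_k\|>1$ and $\|g_k\|>\epsilon$ for all $k\le c\,\epsilon^{-p}$.*

As in Cartis et al. (2010), we prescribe the iterates first and interpolate afterwards. Here the rejected trial points must be controlled as well. From now on $\epsilon$ is sufficiently small, $\bar\Delta=2\eta_2$, and implied constants depend only on the parameters.

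Write $x=(u,t)$ and $d=(d^u,d^t)$. All our systems have the form
$$F(u,t)=\phi(u,t)\,(\cos u,\ \sin u)^T.$$
With $a_k:=\nabla\phi(x_k)$, this gives $\|F_k\|=|\phi_k|$, $g_k=\phi_ka_k$ and
$$m_k(d)=\tfrac12(\phi_k+a_k^Td)^2+\tfrac12\phi_k^2(d^u)^2. \tag{18}$$
Property (i) holds if $\phi(0)=2$, $\partial_u\phi\le-\epsilon/2$, and $\nabla\phi$ is bounded and Lipschitz uniformly in $\epsilon$. Indeed, $\phi$ then changes sign, and it is uniformly bounded on the balls in (H1).

**Lemma 6** *Let $1\le\phi_k\le2$, $\Delta_k\le\bar\Delta$ and $a_k=(-\epsilon,-e_k\epsilon^2)^T$ with $e_k=\pm1$. Both solvers have the following properties for the model (18).*

(a) *If $\Delta_k\le\epsilon/8$, then $\|d_k\|=\Delta_k$, $d_k^u\ge\Delta_k/2$ and $0<e_kd_k^t\le2\epsilon\Delta_k$.*

(b) *If $\Delta_k\ge4\epsilon$, then $\|d_k\|=\Delta_k$, $0<d_k^u\le2\epsilon$ and $e_kd_k^t\ge\Delta_k-2\epsilon\ge\Delta_k/2$. In particular,*
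$$0<-a_k^Td_k\le\Lambda\epsilon^2,\qquad\Lambda:=2+\bar\Delta. \tag{19}$$

*Proof* We omit the index $k$. The unique minimizer $d^*=(0,e\phi/\epsilon^2)$ of $m$ lies outside the trust region. The exact solution is therefore on the boundary, with a multiplier $\lambda>0$. Putting $w:=\phi+a^Td=\phi+O(\epsilon)$, the optimality conditions read
$$d^u=\frac{w\epsilon}{\phi^2+\lambda},\qquad e\,d^t=\frac{w\epsilon^2}{\lambda}.$$
This gives (b). In case (a), $\phi^2+\lambda\ge8w\ge2\phi^2$. Hence $0<e\,d^t\le2\epsilon d^u$, which gives (a).

The first conjugate gradient iterate is
$$d^1=-\frac{\phi\|a\|^2}{\|a\|^4+\phi^2\epsilon^2}\,a=-\frac{1+O(\epsilon^2)}{\phi}\,a.$$
In case (a) it is truncated to $-\Delta a/\|a\|$, which has the stated properties. In case (b) it is interior. The second component of $\nabla m(d^1)$ has modulus $(\phi+O(\epsilon^2))\epsilon^2>0.1\|g\|^2$, so the iteration continues. The second untruncated iterate is $d^*$. Thus $d$ is the boundary point on the segment from $d^1$ to $d^*$, and (b) follows. □

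**Lemma 7** *Let $z_0<\dots<z_m$ have gaps $\ell_i:=z_{i+1}-z_i\le1$. Suppose that values $h_i$ and slopes $h_i'\in[-1,1]$ satisfy*
$$|h_{i+1}-h_i-h_i'\ell_i|\le C_0\ell_i^2,\qquad|h_{i+1}'-h_i'|\le C_0\ell_i.$$
*For every $A>0$, some $h\in C^1(\mathbf R)$ interpolates these data and satisfies*
$$h(t)\ge h_i+h_i'(t-z_i)+A(t-z_i)^2 \tag{20}$$
*whenever $t\in[z_0,z_m]$ and $z_i$ is a node nearest to $t$. Moreover, $h'$ is bounded and Lipschitz, with constants depending only on $C_0$ and $A$.*

*Proof* On $[z_i,z_{i+1}]$, the second derivative of the cubic Hermite interpolant is at most $10C_0$ in modulus. Add to this interpolant the term
$$4(A+5C_0)(t-z_i)^2(z_{i+1}-t)^2/\ell_i^2.$$
The term preserves the data, and its second derivative is at most $8(A+5C_0)$ in modulus. It is at least $A+5C_0$ times the squared distance to the nearer endpoint, which gives (20). Extend $h$ affinely outside $[z_0,z_m]$. □

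*Proof of Theorem 3* For $0<\xi<1$, let $[\xi]$ be the largest power of $\sigma$ not exceeding $\xi$.

A *schedule* starts from $x_0=0$ and $\phi_0=\Delta_0=2$. For each $k$ it prescribes a sign $e_k$, a steplength $\alpha_k$ that is a power of $\sigma$, and a value $\phi_{k+1}$. The step $d_k$ is the output of the solver for (18) with $a_k:=(-\epsilon,-e_k\epsilon^2)^T$, and $x_{k+1}:=x_k+\alpha_kd_k$. The numbers $NF_k$ are formed from the $\phi_k$. The next radius is $\eta_2NF_{k+1}$ if $\alpha_k=1$, and $\eta_1\alpha_k\Delta_k$ otherwise. Lemma 6 will apply at every step, so (7) and (8) agree.

Suppose that $\phi(x_k)=\phi_k$ and $\nabla\phi(x_k)=a_k$ for all $k$. By induction, Algorithm 1 follows the schedule for as long as the following conditions hold.

- **(C1)** If $\alpha_k=1$, then $r_k\ge\mu_2$.
- **(C2)** If $\alpha_k<1$, then $\alpha_k$ satisfies (6).
- **(C3)** If $\alpha_k<1$, then $\phi(x_k+\alpha d_k)>NF_k$ for all $\alpha\in[\alpha_k/\sigma,1]$.

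Indeed, (C3) gives $r_k<0$ and rejects every earlier trial steplength.

***Case 1: $\nu=0$ and $N\ge4$.*** Put $H_j:=2-j\Lambda\epsilon^{19/6}$. The first four columns of the table define cycle $j$ of the schedule, for every $j$ with $H_j\ge5/4$. The last three columns follow from Lemma 6. All increments of $u$ are positive, and all $\phi_k$ lie in $(1,2]$.

| $k$ | $e_k$ | $\alpha_k$ | $\phi_{k+1}$ | $\Delta_k$ | $u_{k+1}-u_k$ | $e_k(t_{k+1}-t_k)>0$ |
|---|---|---|---|---|---|---|
| $5j$ | $+1$ | $[\epsilon^{2/3}]$ | $H_j-\Lambda\epsilon^{8/3}$ | $\asymp1$ | $O(\epsilon^{5/3})$ | $\asymp\epsilon^{2/3}$ |
| $5j+1$ | $-1$ | $[\epsilon^{2/3}]$ | $H_j-\Lambda\epsilon^{8/3}$ | $\asymp\epsilon^{2/3}$ | $O(\epsilon^{5/3})$ | $\asymp\epsilon^{4/3}$ |
| $5j+2$ | $+1$ | $1$ | $\phi_k+a_k^Td_k$ | $\asymp\epsilon^{4/3}$ | $\asymp\epsilon^{4/3}$ | $O(\epsilon^{7/3})$ |
| $5j+3$ | $+1$ | $[\epsilon^{7/6}]$ | $H_{j+1}$ | $\asymp1$ | $O(\epsilon^{13/6})$ | $\asymp\epsilon^{7/6}$ |
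| $5j+4$ | $+1$ | $1$ | $\phi_k+a_k^Td_k$ | $\asymp\epsilon^{7/6}$ | $\asymp\epsilon^{7/6}$ | $O(\epsilon^{13/6})$ |

*Construction of $\phi$.* We take $\phi(u,t):=2-\epsilon u+h(t)$. At the node $t_k$, the function $h$ must have the value $h_k:=\phi_k-2+\epsilon u_k$ and the slope $-e_k\epsilon^2$. Cycle $j$ produces the nodes
$$t_{5j+2}<t_{5j+3}<t_{5j+1}<t_{5j+4}<t_{5j+5},$$
which we call *cluster $j$*. This cluster has diameter $O(\epsilon^{7/6})$ and lies at distance $\asymp\epsilon^{2/3}$ to the right of $t_{5j}$. With $G_j:=h_{5j+1}$, the table gives $G_0-h_0=O(\epsilon^{8/3})$ and
$$\begin{aligned}&h_{5j+2},\,h_{5j+3}=G_j+O(\epsilon^{8/3}),\qquad h_{5j+4},\,h_{5j+5}=G_j+O(\epsilon^{7/3}),\\ &G_{j+1}-G_j=\epsilon(u_{5j+6}-u_{5j+1})-\Lambda\epsilon^{19/6}\asymp\epsilon^{13/6}.\end{aligned} \tag{21}$$

On $[t_{5j+2},t_{5j+3}]$ and on $[t_{5j+4},t_{5j+5}]$, the data are those of an affine function. The other gaps are $[t_{5j},t_{5j+2}]$, $[t_{5j+3},t_{5j+1}]$ and $[t_{5j+1},t_{5j+4}]$. Their lengths have orders $\epsilon^{2/3}$, $\epsilon^{4/3}$ and $\epsilon^{7/6}$. The values change across them by $O(\epsilon^{13/6})$, $O(\epsilon^{8/3})$ and $O(\epsilon^{7/3})$, respectively, and all slopes have modulus $\epsilon^2$. Hence Lemma 7 applies to the sorted nodes, with $C_0$ independent of $\epsilon$. Let $h$ be the function it provides. The constant $A\ge1$ is chosen below, and the schedule does not depend on it.

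We verify (C1)–(C3) in the cycles with $H_j\ge3/2$. Their number is $\asymp\epsilon^{-19/6}$.

*Conditions (C1) and (C2).* If $\alpha_k=1$, then $f_{k+1}=\frac12(\phi_k+a_k^Td_k)^2\le m_k(d_k)$, so $r_k\ge1$.

Next, $\phi_0=H_0$, $\phi_{5j-1}=H_j$ for $j\ge1$, and $\phi_i\le H_{\lfloor(i+1)/5\rfloor}$ for all $i$. Because $N\ge4$, it follows that
$$H_j\le NF_k\le H_j+N\Lambda\epsilon^{19/6}\qquad(5j\le k\le5j+3). \tag{22}$$
Thus $NF_k-\phi_{k+1}\ge\Lambda\epsilon^2\alpha_k$ whenever $\alpha_k<1$. By (19),
$$R_k-f_{k+1}\ge\tfrac12\phi_k(NF_k-\phi_{k+1})\ge\tfrac12\alpha_k|g_k^Td_k|, \tag{23}$$
which proves (C2).

*Condition (C3).* Let $k\in\{5j,5j+1,5j+3\}$, $\alpha\in[\alpha_k/\sigma,1]$ and $(u,t):=x_k+\alpha d_k$.

We first check that $t$ lies between the extreme nodes. For the two forward steps, $t_k<t\le t_k+\bar\Delta$, whereas the remaining cycles of the schedule advance by a distance $\asymp\epsilon^{-5/2}$. For the backward step $k=5j+1$,
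$$t-t_{5j}\ge\alpha_{5j}\big((1-\eta_1)\Delta_{5j}-2\epsilon\big)\gtrsim\epsilon^{2/3}. \tag{24}$$

Let $t_i$ be a node nearest to $t$, and put $y:=|t-t_i|=O(\epsilon^{2/3})$. We have $2-\epsilon u_{5j+1}+G_j=H_j-\Lambda\epsilon^{8/3}$ and $u\le u_k+2\epsilon\alpha$. Combining these with (20) and (22) gives
$$\phi(u,t)-NF_k\ge Ay^2+(h_i-G_j)-\epsilon(u_k-u_{5j+1})-2\epsilon^2\alpha-O(\epsilon^{8/3}). \tag{25}$$
The quantity $\epsilon(u_k-u_{5j+1})$ is nonpositive for $k=5j$ and $k=5j+1$, and it is $O(\epsilon^{7/3})$ for $k=5j+3$. There are three possible positions of $t_i$.

(a) *The node $t_i$ lies in cluster $j+b$ with $b\ge1$.* The step is then a forward one, and $\alpha\lesssim b\epsilon^{2/3}$. By (21), $h_i-G_j\gtrsim b\epsilon^{13/6}$. This exceeds the negative terms of (25), which are $O(\epsilon^{7/3}+b\epsilon^{8/3})$.

(b) *The node $t_i$ lies in cluster $j$.* The point $t$ lies beyond $t_{k+1}$, in the direction of the step, by at least $\frac12(1-\sigma)\alpha\Delta_k$. In that direction, the cluster extends beyond $t_{k+1}$ by $O(\epsilon^{7/6})$, $0$ and $O(\epsilon^{13/6})$ for the three values of $k$. Each amount is $o(\alpha_k\Delta_k)$, so $y\gtrsim\alpha\Delta_k$.

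For $k=5j$ and $k=5j+3$, this means $y\gtrsim\alpha\gtrsim\epsilon^{7/6}$. The negative terms of (25) are then $O(\epsilon^{7/3}+\epsilon^2\alpha)=O(y^2)$. For $k=5j+1$, we have $i=5j+2$ and $y\gtrsim\alpha\epsilon^{2/3}\gtrsim\epsilon^{4/3}$. The negative terms are then $O(\epsilon^{8/3}+\epsilon^2\alpha)=O(y^2)$. The implied constants do not depend on $A$, so a large fixed $A$ makes (25) positive.

(c) *The node $t_i$ precedes cluster $j$.* Then $k=5j+1$, and (24) gives $i=5j$ and $y^2\gtrsim\epsilon^{4/3}$. The negative terms of (25) are only $O(\epsilon^2)$.

This proves (C3) and completes Case 1.

***Case 2: $\nu=0$ and $1\le N\le3$.*** Put $H_j:=2-j\Lambda\epsilon^3$ and $e_k:=1$. For every $j$ with $H_j\ge5/4$, use the cycle
$$\alpha_{2j}:=[\epsilon/(8\bar\Delta)],\quad\phi_{2j+1}:=H_{j+1},\qquad\alpha_{2j+1}:=1,\quad\phi_{2j+2}:=\phi_{2j+1}+a_{2j+1}^Td_{2j+1}.$$
Then $\Delta_{2j}\asymp1$ and $\epsilon\lesssim\Delta_{2j+1}\le\epsilon/8$. By Lemma 6, an even step advances $t$ by $\asymp\epsilon$ and $u$ by $O(\epsilon^2)$. An odd step advances $u$ by $\asymp\epsilon$ and $t$ by $O(\epsilon^2)$.

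Define $h_k$ as in Case 1. Cluster $j$ is now $\{t_{2j+1},t_{2j+2}\}$, and the data on it are affine. With $G_j:=h_{2j+1}$, we have
$$G_0-h_0=O(\epsilon^3),\qquad h_{2j+2}-G_j=O(\epsilon^4),\qquad G_{j+1}-G_j\asymp\epsilon^2.$$
Thus Lemma 7 applies. We take $A=1$ and $\phi:=2-\epsilon u+h(t)$.

Consider the $\asymp\epsilon^{-3}$ cycles with $H_j\ge3/2$. Condition (C1) holds as before. Since $N\ge1$, we have $H_j\le NF_{2j}\le H_j+N\Lambda\epsilon^3$, so (23) gives (C2). The trial points again lie between the extreme nodes, now with $y=O(\epsilon)$, and (25) becomes
$$\phi(u,t)-NF_{2j}\ge y^2+(h_i-G_j)-2\epsilon^2\alpha-O(\epsilon^3).$$
If $t_i$ lies in cluster $j$, then $y\gtrsim\alpha\gtrsim\epsilon$. If it lies in cluster $j+b$ with $b\ge1$, then $h_i-G_j\gtrsim b\epsilon^2$ and $\alpha\lesssim b\epsilon$. In both cases the right side is positive, which proves (C3).

***Case 3: $N=0$ and $\nu\ge0$.*** Put $\Lambda':=\Lambda+\nu\bar\Delta^2$. Take $e_k:=-1$ if $t_k>0$, and $e_k:=1$ otherwise. Use the schedule
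$$\begin{aligned}&\alpha_k:=[\epsilon^2],&&\phi_k:=2-\epsilon u_k&&(k\text{ even}),\\&\alpha_k:=1,&&\phi_k:=2-\epsilon u_k-\Lambda'\epsilon^4&&(k\text{ odd}),\end{aligned}$$
until $\phi_k$ first falls below $3/2$. An even step changes $t$ by $\asymp\epsilon^2$ in the direction $e_k$ and advances $u$ by $O(\epsilon^3)$. An odd step advances $u$ by $\asymp\epsilon^2$ and changes $t$ by $O(\epsilon^3)$. Hence the schedule has $\asymp\epsilon^{-3}$ steps, $t_k=O(\epsilon^2)$ throughout, and distinct iterates are at distance $\gtrsim\epsilon^2$.

Every point $(u,t)=x_k+\alpha d_k$ occurring in (C3) is also at distance $\gtrsim\epsilon^2$ from all iterates. For $x_k$ and $x_{k+1}$, this follows from $\alpha\ge\alpha_k/\sigma$. If $\alpha\ge\epsilon^{3/2}$, then $|t|\gtrsim\epsilon^{3/2}$. If $\alpha<\epsilon^{3/2}$, then $|u-u_k|=O(\epsilon^{5/2})$, whereas $|u_i-u_k|\gtrsim\epsilon^2$ for $i\notin\{k,k+1\}$. We can therefore choose $\delta\asymp\epsilon^2$ such that the discs of radius $\delta$ about the iterates are disjoint and contain none of these points.

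Let $\chi$ be a fixed smooth function, supported in the unit disc and equal to $1$ near $0$. Define
$$\psi(t):=A\epsilon^4+\sqrt{1+t^2}-1,\qquad \psi_k(t):=\phi_k-2+\epsilon u_k-e_k\epsilon^2(t-t_k),$$
$$\phi(x):=2-\epsilon u+\psi(t)+\sum_k\chi\Big(\frac{x-x_k}{\delta}\Big)\big(\psi_k(t)-\psi(t)\big).$$
This function has the prescribed values and gradients. For fixed $A$, the function $\psi_k-\psi$ and its first two derivatives are $O(\epsilon^4)$, $O(\epsilon^2)$ and $O(1)$ on the $k$th disc. Hence the first and second derivatives of $\phi$ are uniformly bounded, and $\partial_u\phi=-\epsilon+O(\epsilon^2)$.

For odd $k$, we have $\phi_{k+1}=\phi_k+a_k^Td_k+O(\epsilon^4)$, and the predicted reduction is $\gtrsim\epsilon^3$ by (9). Thus $r_k\ge1-O(\epsilon)$, which gives (C1). For even $k$, we have $f_k-f_{k+1}\ge\Lambda'\epsilon^4$, which gives (C2) by (19). Finally, a point occurring in (C3) has $|t|\le\bar\Delta+1$ and $\alpha\le2|t|+O(\epsilon^2)$. So, for some constant $c'>0$,
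$$\phi(u,t)-\phi_k\ge\psi(t)-2\epsilon^2\alpha\ge A\epsilon^4+c't^2-4\epsilon^2|t|-O(\epsilon^4).$$
The constants here do not depend on $A$, and $c't^2-4\epsilon^2|t|\ge-4\epsilon^4/c'$. A large fixed $A$ therefore gives (C3).

***Case 4: $\nu>0$ and $N\ge1$.*** Take $\phi:=2-\epsilon u-\epsilon^2t$. By (18), every iteration has $r_k\ge1$. While $\phi_k\ge1$, the radius is at least $1$, and (19) shows that $\phi$ decreases by at most $\Lambda\epsilon^2$ per iteration.

In all four cases $\phi$ meets the conditions given after (18), so (i) holds. The first $\gtrsim\epsilon^{-p}$ iterates have $\phi_k>1$ and $\|g_k\|=\phi_k\|a_k\|>\epsilon$, so (ii) holds. □

**Remark 1** Amini et al. (2016) assume that $\|g(x)\|\ge M_0\|F(x)\|$ on a set containing the level set. Normalize $\|F_0\|=2$ and let $M_0\le1$. Under this inequality, (H1) and (H2), Theorem 1 with $\epsilon=M_0$ shows that LSTR halves the residual within $O(M_0^{-p_N})$ iterations. Theorem 3 with $\epsilon=2M_0$ shows that this order is sharp as $M_0\to0$.

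**Remark 2** The level sets in the examples are unbounded. They become bounded if we add $C\big(\sqrt{1+\operatorname{dist}(x,B)^2}-1\big)$ to $\phi$. Here $C>\sup\|\nabla\phi\|$ is a constant, and $B$ is a disc containing a zero and all points used in the proof. All conclusions of Theorem 3 persist, except possibly the global inequality in (i).

**Remark 3** By (13), $\alpha_k\gtrsim\epsilon^2$ for $k<K(\epsilon)$. Each iteration therefore uses $O(\log(1/\epsilon))$ evaluations of $F$ as $\epsilon\to0$. Every cycle in Cases 1–3 uses that order of evaluations. In the setting of Theorems 1 and 3, the worst-case number of function evaluations of LSTR is thus of exact order $\epsilon^{-p_N}\log(1/\epsilon)$.

## 5 Concluding remarks

In LSTR, a steplength measured along one direction sets the radius for the next step, which may point elsewhere. The reset after each success allows this to recur indefinitely. For bounded Lipschitz Jacobians, the resulting worst case is $\epsilon^{-3}$ subproblems when $N\le3$. It becomes $\epsilon^{-19/6}$ as soon as the memory spans the five-step cycle of Sect. 4. These are worst-case statements about nearly singular systems, and they do not conflict with the good performance reported on standard test problems.

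With the update (8), the quadratic term in (6) recovers the classical order $\epsilon^{-2}$, provided that $N\ge1$. We do not claim this for the first line of (7). Our lower bounds use a constant backtracking factor, and we have not examined whether they extend to factors chosen by interpolation.
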